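# Multiple Testing for Separated Kinks and Jumps in Piecewise Linear Models: Minimal Signal Conditions and Sharp Constants in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection and classification of continuous breaks (Type I) and jumps (Type II) in a piecewise linear signal whose change points are at least eight bandwidths apart. For data of length $L$ with a positive density of change points, He, Cheng and Zhao proved asymptotic false discovery rate (FDR) control and power consistency when all changes grow faster than $\sqrt{\log L}$ and each jump $a_j$ dominates its slope change $\kappa_j$. In the same regime, we give a new procedure that needs only $|\kappa_j|\to\infty$ at Type I points and $|a_j|^3/(|a_j|+|\kappa_j|)\to\infty$ at Type II points, uniformly in $j$ but however slowly. The noise is sub-Gaussian with a known scale bound, and may be correlated and nonstationary. Without any signal strength condition, the procedure controls in finite samples the FDR of the reported locations and that of the reported jumps. In white noise, with mean spacing at least nine bandwidths, the two signal conditions are necessary in the minimax sense. In that setting, under explicit growth conditions that make slope changes dominate jumps, we also find the exact error exponent and the exact boundary for discovering rare jumps. The same procedure attains both.

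## 1 Introduction

Suppose that we observe
$$y(t)=\mu(t)+z(t),\qquad t\in(0,L),\tag{1}$$
where $z$ is noise and $\mu(t)=c_j+k_jt$ on $(v_{j-1},v_j]$, for unknown points $0=v_0<v_1<\dots<v_J<v_{J+1}=L$. At the change point $v_j$, let $a_j=\mu(v_j+)-\mu(v_j)$ be the jump and $\kappa_j=k_{j+1}-k_j$ the slope change, with $(a_j,\kappa_j)\ne(0,0)$.

**Definition 1.** The change point $v_j$ is of *Type I* (a kink) if $a_j=0$, and of *Type II* (a jump) otherwise. In the second case we put $q_j=\kappa_j/a_j$. The numbers of change points of the two types are $J_1$ and $J_2$.

The task is to report the change points together with their types. He, Cheng and Zhao (2023), hereafter HCZ, proposed the mSTEM algorithm for this purpose. Building on Schwartzman et al. (2011) and Cheng et al. (2020), it tests local extrema of derivatives of the data smoothed at bandwidth $\gamma$. Their main result, Theorem 3, treats stationary Gaussian noise, spacings above $8\gamma$, and positive limits of $J_1/L$ and $J_2/L$. It gives $\limsup\mathrm{FDR}\le\alpha$ and power tending to one, provided that
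$$\min_{\text{Type I}}\frac{\kappa_j^2}{\log L}\to\infty,\qquad \min_{\text{Type II}}\frac{a_j^2}{\log L}\to\infty,\qquad \max_{\text{Type II}}|q_j|\to0 .\tag{2}$$
Their Type II p-values are centered at the local slopes of the signal. They leave moderate $|q_j|$ and nonstationary noise as open problems.

We show that, for a different algorithm, (2) can be replaced by
$$\min_{\text{Type I}}|\kappa_j|\to\infty,\qquad \min_{\text{Type II}}\frac{a_j^2}{1+|q_j|}\to\infty .\tag{3}$$
The logarithms disappear, and the requirement $\kappa_j=o(|a_j|)$ becomes $\kappa_j=o(|a_j|^3)$.

The cube has a geometric origin. When $\kappa_j\neq 0$, the two lines adjacent to a jump cross at $v_j-a_j/\kappa_j$. A kink placed at the crossing differs from the jump by a triangle of squared $L^2$ norm $|a_j|^3/(3|\kappa_j|)$. If the crossing is close to $v_j$, this triangle is essentially all the evidence about the type. With $\sigma$ denoting the noise level, we therefore measure the evidence for the existence of a change point and for its being a jump by
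$$\lambda_j=\frac{\sqrt\gamma\,(|a_j|+\gamma|\kappa_j|)}{\sigma},\qquad \tau_j^2=\frac{a_j^2}{3\sigma^2(|q_j|+1/\gamma)} .\tag{4}$$

Much of the work on FDR control for change points concerns piecewise constant signals; see Li et al. (2016) and Cheng et al. (2020). For independent data, Davis and Walther (2026) obtain finite-sample control with a threshold that adapts to the number of changes, and optimal detection constants in certain regimes. For piecewise linear and polynomial signals, Baranowski et al. (2019), Kim et al. (2022) and Yu et al. (2022) prove localization rates. Fryzlewicz (2024) and Gavioli-Akilagun and Fryzlewicz (2025) construct intervals with familywise error control. These guarantees concern existence and location, not type. Ng et al. (2026) estimate types consistently in locally stationary time series, and Grantham (2026) computes exact penalized fits with several types of transition. For a single break, the cubic geometry above is known. It underlies the cube-root rates of Hidalgo et al. (2019) and Chen (2021), and Hidalgo et al. (2023) study the associated test of continuity. We are not aware of an earlier minimax theory for classifying a growing number of change points under an FDR criterion.

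For spacings of at least $8\gamma$ and the noise described in Section 2.1, our results are as follows.

1. The FDR of the reported locations and the FDR of the reported jumps are controlled for every $L$ and all signal strengths, with unknown slopes (Theorem 1).
2. At positive density, (3) makes the FDR tend to zero and the power tend to one, even when a wrong type counts as an error. The underlying bound is non-asymptotic. It also covers sparse change points with $\lambda_j^2\gtrsim\log(L/(\gamma J))$ (Theorem 2).
3. In white noise with $L\ge9\gamma(J+1)$, these conditions are necessary in the minimax sense, up to the constant in front of the logarithm (Theorem 3).
4. In the setting of item 3, suppose that all jumps have $\tau_j\ge\tau$ and that the $\lambda_j$ are large enough relative to $\tau$ and $\sqrt{\log(L/(\gamma J))}$. The optimal value of $\mathrm{FDR}+1-\mathrm{Power}$ is then $e^{-(1+o(1))\tau^2/8}$ for $1\ll\tau^2\le8\log J$ (Corollary 1). For $1\ll J_2\ll J$, jumps become discoverable exactly at $\tau=\sqrt{2\log(J/J_2)}$ (Theorem 4).

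Section 2 sets up the framework. Section 3 gives the algorithm and the theorems, and Section 4 discusses their limitations. All proofs are in the Appendix.

## 2 The detection framework

### 2.1 The noise and the kernel smoothed signal

Throughout, $v_{j+1}-v_j\ge8\gamma$ for $1\le j<J$, where $\gamma$ is known. The location tolerance $b$ is a fixed multiple of $\gamma$ with $0<b\le4\gamma$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,L)$. The noise is a random linear functional on this space, and we use one of two conditions with a known $\sigma$.

**(N)** $E\exp\langle z,f\rangle\le\exp(\sigma^2\|f\|^2/2)$ for all $f$.

**(N′)** The same inequality holds for all $f$ supported in an interval of length $8\gamma$.

*White noise* means equality in (N). Condition (N) also holds for:

- the Gaussian autocorrelation noise of HCZ, with $\sigma=1$;
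- centered stationary Gaussian noise with bounded spectral density;
- centered nonstationary Gaussian noise with $\sup_s\int|\mathrm{Cov}(z(s),z(t))|\,dt\le\sigma^2$.

The weaker condition (N′) holds for every measurable centered Gaussian process with $8\gamma\sup_t\mathrm{Var}\,z(t)\le\sigma^2$, whatever its dependence.

By Kolmogorov's criterion, $\int_0^vz(t)\,dt$ and $\int_0^vtz(t)\,dt$ have versions continuous in $v$. We use these versions to define $\langle z,f\rangle$ for all piecewise linear $f$ at once.

Replacing $y(t)$ by $\sqrt\gamma\,y(\gamma t)/\sigma$ leaves (4) unchanged. **From now on we take $\gamma=\sigma=1$.** Thus $L$ stands for $L/\gamma$, and
$$\lambda_j=|a_j|+|\kappa_j|,\qquad \tau_j^2=\frac{|a_j|^3}{3\lambda_j}.$$

The *grid* consists of the integers $i\in[4,L-4]$. Put $I_i=(i-1,i+1)$ and $W_i=(i-4,i+4)$. Let $\psi_1(t)=(1-t^2)_+^2$ be the unnormalized biweight kernel, and let $\psi_2(t)=t\psi_1(t)$. Let $\mathcal P_i$ be the span of $\psi_1''(\cdot-i)$ and $\psi_2''(\cdot-i)$. Denote by $Q_i$ and $e_i$ the norms of the projections of $y$ and $\mu$ onto $\mathcal P_i$. So $Q_i$ combines the second derivatives of two kernel smooths of the data.

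**Lemma 1.** *If $I_i$ contains no change point, then $e_i=0$. If $|v_j-i|\le1/2$, then $e_i\ge c_0\lambda_j$ for an absolute constant $c_0>0$.*

### 2.2 The distance between the two types

Let $\mathcal F_i$ be the set of triples $f=(v,\ell_-,\ell_+)$ with a knot $v\in[i-2,i+2]$ and affine functions $\ell_\pm$. We regard $f$ as the function equal to $\ell_-$ on $(i-4,v]$, to $\ell_+$ on $(v,i+4)$, and to zero elsewhere. Let $\mathcal K_i$ be the subset on which $\ell_-(v)=\ell_+(v)$.

If $I_i$ contains a change point, then $W_i$ contains no other. In that case $\mu_i:=\mu\mathbf 1_{W_i}$ belongs to $\mathcal F_i$.

**Lemma 2.** *Let $f=(v,\ell_-,\ell_+)\in\mathcal F_i$, $\delta=\ell_+-\ell_-$ and $r>0$.*

*(i) If $g=(v',m_-,m_+)\in\mathcal F_i$ and $\|f-g\|\le r$, then*
$$\sup_{W_i}|\ell_\pm-m_\pm|\le9r,\qquad\Big|\int_v^{v'}\delta^2\Big|\le(19r)^2.$$

*(ii) For $0<\varepsilon\le1$, the set $\{g\in\mathcal F_i:\|f-g\|\le r\}$ contains an $\varepsilon r$-net with at most $(128/\varepsilon)^6$ elements.*

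The bound in (ii) does not depend on $f$. This is why large slope changes cost no logarithmic factor in our results.

**Proposition 1.** *Let $v_j\in I_i$ be of Type II, and put $\rho_i=\inf_{g\in\mathcal K_i}\|\mu_i-g\|$. Then $\rho_i\ge\tau_j/21$. If $h_j:=|a_j/\kappa_j|\le1$, then also*
$$\Big(1-\frac32h_j\Big)T_j^2\le\rho_i^2\le T_j^2,\qquad\text{where } T_j^2=\frac{|a_j|^3}{3|\kappa_j|}=(1+h_j)\tau_j^2 .$$

### 2.3 Main ideas

As in the STEM algorithms, the candidates are local maxima, here of the sequence $Q_i$. We do not read the location or the type from the peak. Instead, we build a confidence set for $\mu_i$ and report only what all its members agree on. Let $\Lambda(f)=2\langle y,f\rangle-\|f\|^2$, and define
$$\Psi_i(g)^2=\sup_{f\in\mathcal F_i}\max\Big\{\Lambda(f),\Lambda\Big(\frac{f+g}2\Big)\Big\}-\Lambda(g),\qquad \mathcal C_i(u)=\{g\in\mathcal F_i:\Psi_i(g)\le u\}.$$
Comparing a fit with a midpoint is a classical device in likelihood theory (van de Geer, 2000). Since $2\Lambda(\frac{f+g}2)-\Lambda(f)-\Lambda(g)=\frac12\|f-g\|^2$, it gives the deterministic bound
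$$\|f-g\|\le2u\qquad\text{for all }f,g\in\mathcal C_i(u).\tag{5}$$
The midpoint term in $\Psi_i$ yields the sharp constant of Corollary 1. The term $\Lambda(f)$ yields that of Theorem 4.

We use two thresholds. The first, $s$, accounts for the search over the whole grid. The second, $u$, accounts only for the grid points where $Q_i$ is large. Both are chosen by maximizing the number of discoveries minus a penalty. This choice is self-consistent in the sense of Blanchard and Roquain (2008). Unlike a step-up rule, it also drives the FDR to zero when the signal is strong.

## 3 Multiple change point detection and classification

### 3.1 The algorithm

Thresholds range over $\mathbb T=\{1,\sqrt2,\sqrt3,\dots\}$. Fix $\alpha\in(0,1)$, and let $C_*$ be the absolute constant of Lemma 4 in the Appendix. Put
$$p(u)=\frac{C_*}{\alpha}u^{17}e^{-u^2/2},\qquad m(s)=\#\{i:Q_i>s\},\qquad H(s,u)=\frac4\alpha\big[2Lp(s)+m(s)p(u)\big].$$

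**Algorithm 1.**

1. *Candidate peaks.* Find the interior grid points $i$ with $Q_{i-1}<Q_i$ and $Q_i\ge Q_{i+1}$.
2. *Location.* Let $\mathcal A(s,u)$ consist of the candidates for which $Q_i>3s$, the set $\mathcal C_i(u)$ is nonempty, and the knots of its members form a set of diameter less than $b$. Let $\hat v_i(u)$ be the midpoint of the range of these knots.
3. *Type.* Let $\mathcal B(s,u)=\{i\in\mathcal A(s,u):\mathcal C_i(u)\cap\mathcal K_i=\emptyset\}$.
4. *Multiple testing.* Let $\hat{\mathcal A}$ be $\mathcal A(s,u)$ at the lexicographically first maximizer of $|\mathcal A(s,u)|-H(s,u)$ over $\mathbb T^2$. If this criterion is never positive, let $\hat{\mathcal A}=\emptyset$. Define $\hat{\mathcal B}$ from $\mathcal B$ in the same way, with its own thresholds.
5. *Output.* Report each $i\in\hat{\mathcal B}$ as Type II and each $i\in\hat{\mathcal A}\setminus\hat{\mathcal B}$ as Type I. The reported location is $\hat v_i(u)$, with the threshold $u$ of the corresponding list.

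Step 4 is well defined because only finitely many lists are nonempty. Indeed, Lemma 2(i) bounds $|\langle y,f\rangle|$ on $\mathcal F_i$ by a finite random multiple of $\|f\|$, so $\Psi_i(0)<\infty$. For $u\ge\Psi_i(0)$, the knots in $\mathcal C_i(u)$ fill an interval of length $4\ge b$. For large $s$, no $Q_i$ exceeds $3s$.

With *fixed thresholds* $(s,u)$, Step 4 is replaced by $\hat{\mathcal A}=\mathcal A(s,u)$ and $\hat{\mathcal B}=\mathcal B(s,u)$.

### 3.2 Error and power definitions

A procedure returns $R$ reports, each consisting of a location and a type. Let $S$ be the number of change points $v_j$ for which $(v_j-b,v_j+b)$ contains a report of the correct type. These intervals are disjoint, so $S\le R$. Define
$$\mathrm{FDR}=E\,\frac{R-S}{R\vee1},\qquad\mathrm{Power}=\frac{ES}J,\qquad\mathrm{Risk}=\mathrm{FDR}+1-\mathrm{Power}.$$
This FDR is at least as strict as that of HCZ, because repeated reports of one change point also count as false. The combined risk is the one used for sequence models by Arias-Castro and Chen (2017).

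Let $\mathrm{FDR}_0$ be defined in the same way with the types ignored. Let $\mathrm{FDR}_{\rm II}$ and $\mathrm{Power}_{\rm II}$ be defined from the Type II reports and the $J_2$ Type II change points alone. In particular, a kink reported as a jump is an error for $\mathrm{FDR}_{\rm II}$.

### 3.3 FDR control and power consistency

**Theorem 1.** *Assume (N). For every $L$ and every signal with spacings at least $8$, Algorithm 1 satisfies $\mathrm{FDR}_0\le\alpha$ and $\mathrm{FDR}_{\rm II}\le\alpha/2$.*

For $\lambda,\tau>0$, let $\mathcal M=\mathcal M(L,J,\lambda,\tau)$ be the class of signals with $J$ change points, spacings at least $8$, $\lambda_j\ge\lambda$ for all $j$, and $\tau_j\ge\tau$ at all Type II points. The proportions of the two types are arbitrary, so the pure and mixed scenarios of HCZ are all included. In limits, $L,J,\lambda,\tau$ may vary while $\alpha$ and $b$ stay fixed.

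**Theorem 2.** *(i) Assume (N′), $J\to\infty$ and $L=O(J)$. If Algorithm 1 is run with fixed thresholds $s=u\to\infty$ such that $u=o(\lambda\wedge\tau)$, then $\sup_{\mathcal M}\mathrm{Risk}\to0$.*

*(ii) Assume (N). There is an absolute constant $C_1$, and there are $c,C>0$ depending only on $\alpha$ and $b$, with the following property. If*
$$\lambda^2\ge C_1\log(L/J),\tag{6}$$
*then Algorithm 1 with its data-driven thresholds satisfies*
$$\sup_{\mathcal M}\mathrm{Risk}\le C\big(e^{-c\lambda^2}+e^{-c\tau^2}+J^{-1}\big).$$

*(iii) If, in the setting of (ii), $\tau\to\infty$ and $\lambda/\tau\to\infty$, then*
$$\sup_{\mathcal M}\mathrm{Risk}\le e^{-(1+o(1))\tau^2/8}+C/J .$$

**Remark 1.** In the regime of HCZ, $\gamma$ and $\sigma$ are fixed and $J/L$ has a positive limit. Take $\lambda=\min\lambda_j$ and $\tau=\min\tau_j$. Since $\lambda_j\ge\sqrt3\,\tau_j$ at a jump, (3) says exactly that $\lambda\wedge\tau\to\infty$, and then (6) holds eventually. Part (ii) therefore gives $\mathrm{FDR}\to0$ and $\mathrm{Power}\to1$ under (3), without knowledge of $J$, $\lambda$, $\tau$ or the slopes. Under the stronger condition (2), part (i) applies with $u^2=\lceil\log L\rceil$ and allows arbitrarily dependent Gaussian noise of bounded variance.

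### 3.4 Necessity and the optimal exponent

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Let $\mathcal R^*$ be the infimum of $\sup_{\mathcal M}\mathrm{Risk}$ over all procedures, including those that know $J$, $\lambda$ and $\tau$.

**Theorem 3.** *Suppose that the noise is white, $J\ge32$ and $L\ge9(J+1)$. There are absolute constants $c,C>0$ such that the following holds for every procedure. All signals below have $J$ change points and spacings at least $8$.*

*(i) Let $|a|+|\kappa|=\lambda$. Some signal with all $(a_j,\kappa_j)=\pm(a,\kappa)$ has $\mathrm{Risk}\ge ce^{-C\lambda^2}$. If $\lambda^2\le c\log(L/J)$, some such signal has $\mathrm{Risk}\ge c$.*

*(ii) Let $0<a\le\kappa$. Some signal with all $\kappa_j=\kappa$ and all $a_j\in\{0,a\}$ has*
$$\mathrm{Risk}\ge\tfrac12\bar\Phi\Big(\sqrt{a^3/(12\kappa)}\Big).$$

*Consequently, $\mathcal R^*\ge\max\{ce^{-C\lambda^2},\frac12\bar\Phi(\tau/2)\}$, and $\mathcal R^*\ge c$ when $\lambda^2\le c\log(L/J)$.*

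When $|a_j|>|\kappa_j|$, the numbers $\tau_j$ and $\lambda_j$ are comparable. So (i) and (ii) together show that a bounded $\tau_j$ is an obstruction at every ratio $|q_j|$.

**Corollary 1.** *Suppose that the noise is white, $J\to\infty$ and $L\ge9(J+1)$.*

*(i) If $L=O(J)$, then $\mathcal R^*\to0$ if and only if $\lambda\to\infty$ and $\tau\to\infty$. In that case the maximal risk of Algorithm 1 also tends to zero.*

*(ii) If (6) holds, $\tau\to\infty$, $\lambda/\tau\to\infty$ and $\tau^2\le8\log J$, then both $\mathcal R^*$ and the maximal risk of Algorithm 1 equal $e^{-(1+o(1))\tau^2/8}$.*

This follows directly from Theorems 2 and 3. By (i), if $\lambda$ or $\tau$ stays bounded, then for small $\alpha$ no procedure achieves $\limsup\mathrm{FDR}\le\alpha$ and $\mathrm{Power}\to1$ uniformly over $\mathcal M$. In the original units, the exponent in (ii) is asymptotic to $|a|^3/(24\sigma^2|\kappa|)$, where $(a,\kappa)$ is any jump in the class with $\tau_j=\tau$.

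### 3.5 Rare Type II change points

When $J_2=o(J)$, the pooled risk says little about the jumps, so we assess them separately. Let $\mathcal M_2$ consist of the signals in $\mathcal M$ with exactly $J_2$ jumps.

**Theorem 4.** *Suppose that the noise is white, $L\ge9(J+1)$, (6) holds, $J_2\to\infty$, $J/J_2\to\infty$, $\lambda/\tau^{5/2}\to\infty$, and*
$$\tau-\sqrt{2\log(J/J_2)}\to x\in\mathbb R.$$

*(i) For every fixed $\alpha$, Algorithm 1 has $\mathrm{FDR}_{\rm II}\le\alpha/2$ and $\liminf\inf_{\mathcal M_2}\mathrm{Power}_{\rm II}\ge\Phi(x)$.*

*(ii) Every sequence of procedures has $\limsup\inf_{\mathcal M_2}(\mathrm{Power}_{\rm II}-\mathrm{FDR}_{\rm II})\le\Phi(x)$.*

*Hence the minimax value of $\mathrm{FDR}_{\rm II}+1-\mathrm{Power}_{\rm II}$ over $\mathcal M_2$ tends to $\bar\Phi(x)$.*

In the original units, the boundary is $|a|^3\sim6\sigma^2|\kappa|\log(J/J_2)$. It involves the number of change points rather than the length of the data. The form $\bar\Phi(x)$ of the limit, and the block prior used in the lower bound, follow the analysis of sparse sequences by Abraham et al. (2024).

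## 4 Discussion

### 4.1 Calibration

The theorems concern Algorithm 1 and make no new claim about mSTEM itself. The constant $C_*$ and the power $17$ come from a crude chaining bound. They do not affect the sharp constants above, but they make the algorithm very conservative at moderate signal strength. We have not studied its computation or its numerical performance.

### 4.2 Bandwidth and moderate $|q_j|$

Like HCZ, we need a known lower bound on the spacing. Some such assumption is unavoidable for certifying jumps in white noise, since two nearby kinks approximate a jump in $L^2$. Theorem 1, Theorem 2(i)–(ii) and Corollary 1(i) cover all ratios $q_j$. The sharp constants require $\lambda/\tau\to\infty$, which forces $\gamma|q_j|\to\infty$ at the hardest jumps. We do not determine the exact exponent when $\lambda\asymp\tau$, or the best constant in (6).

### 4.3 Correlated noise

The lower bounds are for white noise, and hence also for the worst case under (N). For a particular smooth noise process, weaker signals may suffice.

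## Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in A.1, A.2 and A.5, and may depend on $\alpha$ and $b$ elsewhere.

### A.1 Proofs for Section 2

By translation, take $i=0$.

**Proof of Lemma 1.** Each $\psi_l$ vanishes together with its derivative at $\pm1$, so $\psi_l''$ is orthogonal to affine functions. This gives the first claim. If $v_j\in I_0$, integration by parts gives
$$\langle\mu,\psi_l''\rangle=\kappa_j\psi_l(v_j)-a_j\psi_l'(v_j),\qquad l=1,2.$$
This linear map of $(\kappa_j,a_j)$ has bounded entries. For $|v_j|\le1/2$, its determinant has absolute value $\psi_1(v_j)^2\ge(3/4)^4$. Its inverse is therefore uniformly bounded, which gives the second claim. ∎

**Proof of Lemma 2.** (i) On $(-4,-2)$ we have $f-g=\ell_--m_-$. Expand this in the orthonormal basis $1/\sqrt2$, $\sqrt{3/2}\,(t+3)$ of the affine functions on that interval. Since $|t+3|\le7$ on $W_0$, Cauchy–Schwarz gives $|\ell_--m_-|\le\sqrt{74}\,r\le9r$ on $W_0$. The right side is symmetric.

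If $v'>v$, then $f-g=\delta+(\ell_--m_-)$ on $(v,v')$, an interval of length at most $4$. So the $L^2$ norm of $\delta$ there is at most $r+18r$. The case $v'<v$ is symmetric.

(ii) By (i), the knots of all $g$ in the set lie in an interval $I\subset[-2,2]$ with $\int_I\delta^2\le722r^2$. Also $(m_+-m_-)^2\le2\delta^2+648r^2$. The measure $(2\delta^2+648r^2)\,dt$ gives $I$ mass at most $4036r^2$. Split $I$ into at most $(128/\varepsilon)^2$ intervals of mass at most $\varepsilon^2r^2/4$. Moving the knot of $g$ within one of them changes $g$ by at most $\varepsilon r/2$ in norm.

Each of the four numbers $m_\pm(-4)$, $m_\pm(4)$ ranges over an interval of length $18r$. Split each range into at most $128/\varepsilon$ pieces of length at most $\varepsilon r/6$. Changing these numbers within their pieces changes $g$ by at most $\sqrt8\,\varepsilon r/6\le\varepsilon r/2$. The set is thus divided into at most $(128/\varepsilon)^6$ parts of diameter at most $\varepsilon r$. Pick one point from each nonempty part. ∎

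**Proof of Proposition 1.** Drop the index $j$. Let $g\in\mathcal K_0$ have knot $v'$, and put $r=\|\mu_0-g\|$. Apply Lemma 2(i) with $f=\mu_0$, so that $\delta(t)=a+\kappa(t-v)$. Continuity of $g$ at $v'$ gives $|\delta(v')|\le18r$.

If $r\ge|a|/36$, then $r\ge\tau/21$, because $\tau\le|a|/\sqrt3$. Otherwise $|\delta(v')|<|a|/2$. Then $\kappa\ne0$ and
$$361r^2\ge\frac{|\delta(v')^3-a^3|}{3|\kappa|}\ge\frac78\tau^2,$$
which again gives $r\ge\tau/21$.

Now let $h\le1$. Let $\mu_0^*\in\mathcal K_0$ have the same two lines as $\mu_0$ and knot $v-a/\kappa\in[-2,2]$. Then $\mu_0-\mu_0^*$ is a triangle with $L^2$ norm $T$ and $L^1$ norm $|a|h/2$. This proves the upper bound.

For $g\in\mathcal K_0$, the function $w=g-\mu_0^*$ is continuous on $W_0$ and has at most three affine pieces. The two outer pieces have length at least $2$. An affine function on an interval of length $d$ has squared supremum at most $4/d$ times its squared $L^2$ norm. The middle piece is bounded by its endpoint values. Hence $\sup|w|^2\le2\|w\|^2$. Since $T^2=a^2h/3$, this gives
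$$\langle\mu_0-\mu_0^*,w\rangle^2\le\tfrac32hT^2\|w\|^2 .\tag{7}$$
Therefore $\|\mu_0-g\|^2=T^2-2\langle\mu_0-\mu_0^*,w\rangle+\|w\|^2\ge(1-\frac32h)T^2$. ∎

### A.2 Bounds on the noise

For a deterministic $f\in\mathcal F_i$, let $\mathcal G=\mathcal P_i\cup(\mathcal F_i-f)$ and define
$$\xi_i(f)^2=\sup\big\{2\theta\langle z,w\rangle-\theta^2\|w\|^2:\ w\in\mathcal G,\ \theta\in\{\tfrac12,1\}\big\}.$$
Put $\xi_i=\xi_i(\mu_i)$ if $I_i$ contains a change point, and $\xi_i=\xi_i(0)$ otherwise. The supremum over $\mathcal P_i$ is the squared norm of the projection of $z$. Also $\Lambda(\mu_i+w)-\Lambda(\mu_i)=2\langle z,w\rangle-\|w\|^2$ for $w$ supported in $W_i$. Hence
$$|Q_i-e_i|\le\xi_i,\qquad\text{and}\qquad\Psi_i(\mu_i)\le\xi_i\ \text{ if $I_i$ contains a change point.}\tag{8}$$

**Lemma 3.** *There is an absolute $C_0$ such that, with $G(u)=C_0u^{13}e^{-u^2/2}$, the following holds under (N). For $u\ge1$, any set $A$ of grid points at mutual distance at least $8$, and any deterministic $f_i\in\mathcal F_i$,*
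$$P\big(\xi_i(f_i)>u\text{ for all }i\in A\big)\le G(u)^{|A|}.$$
*For $|A|=1$, condition (N′) suffices.*

**Proof.** Call $\{2\langle z,g\rangle-\|g\|^2>x\}$ an *elementary event of weight $e^{-x/2}$*. Its indicator is at most $e^{-x/2}\exp(\langle z,g\rangle-\|g\|^2/2)$. For $x>0$, rescaling $g$ shows that $\{\langle z,g\rangle>x\|g\|\}$ is elementary of weight $e^{-x^2/2}$.

It suffices to cover $\{\xi_i(f_i)>u\}$ by countably many elementary events, with $g$ supported in $W_i$ and total weight at most $G(u)$. To see this, multiply the resulting bounds on the indicators over $i\in A$. The windows are disjoint, so each product of exponentials has the form $\exp(\langle z,g\rangle-\|g\|^2/2)$ and has mean at most one.

We construct the cover by chaining. For $n\ge1$, let $\eta_n=1/(2(u+n+10))$. By Lemma 2(ii), and since $\dim\mathcal P_i=2$, the set $\{w\in\mathcal G:\|w\|\le n\}$ contains, for each $k\ge0$, a $2^{-k}\eta_n$-net $\mathcal N_{n,k}$ of size at most $C(2^kn/\eta_n)^6$. For $k\ge1$, give each $w\in\mathcal N_{n,k}$ a parent $w'\in\mathcal N_{n,k-1}$ within distance $2^{1-k}\eta_n$. Put $M_n=\max\{u^2,(n-1)^2/16\}$. Consider the events

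- (a) $\langle z,w-w'\rangle>(u+n+5k)\|w-w'\|$, for $w\in\mathcal N_{n,k}$ and $n,k\ge1$;
- (b) $2\theta\langle z,w\rangle-\theta^2\|w\|^2>M_n-4$, for $w\in\mathcal N_{n,0}$, $n\ge1$ and $\theta\in\{\frac14,\frac12,1\}$.

The events (a) have total weight at most
$$C\sum_{n,k}2^{6k}n^6(u+n+10)^6e^{-(u^2+n^2+25k^2)/2}\le Cu^6e^{-u^2/2}.$$
The events (b) have total weight at most $C\sum_nn^6(u+n+10)^6e^{-M_n/2}$. The terms with $n\le6u+1$ contribute at most $Cu^{13}e^{-u^2/2}$. The other terms have $M_n\ge u^2+(n-1)^2/32$, and contribute at most $Cu^6e^{-u^2/2}$.

Suppose now that $\xi_i(f_i)>u$ and that no event (a) occurs. Some $w\in\mathcal G$ and $\theta\in\{\frac12,1\}$ satisfy $2\theta\langle z,w\rangle-\theta^2\|w\|^2>u^2$. Then $\langle z,w\rangle>\|w\|^2/4$, so the same expression at $\theta=\frac14$ exceeds $\|w\|^2/16$. With $n=\lceil\|w\|\rceil$, it therefore exceeds $M_n$ for some $\theta\in\{\frac14,\frac12,1\}$.

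The map $\langle z,\cdot\rangle$ is $L^2$-continuous on $\mathcal F_i$. Indeed, along a convergent sequence the lines converge by Lemma 2(i), and the knots converge along subsequences. It is also continuous on $\mathcal P_i$. Taking each net to be the union of nets for the two parts of $\mathcal G$, we may thus assume that $w\in\mathcal N_{n,k}$ for some $k$.

The ancestor $w_0\in\mathcal N_{n,0}$ of $w$ satisfies $\|w-w_0\|\le2\eta_n$. Hence $\|w_0\|^2-\|w\|^2\le4n\eta_n\le2$. Moreover,
$$\langle z,w-w_0\rangle\le\sum_{k\ge1}2^{1-k}\eta_n(u+n+5k)=1.$$
So the event (b) occurs for $w_0$. ∎

For a set $D$ of grid points, write $N_D(u)=\#\{i\in D:\xi_i>u\}$. Write $N(u)$ when $D$ is the whole grid.

**Lemma 4.** *There is an absolute $C_*$ such that $p\ge G$ on $\mathbb T$ and the following holds under (N). There is a random variable $\Delta\ge0$ with $E\Delta\le\alpha/12$ such that*
$$N_D(u)\le|D|\,p(u)+\Delta$$
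*simultaneously for all $u\in\mathbb T$ and all sets $D=\{i:e_i>t\}$, $t\in\mathbb R$.*

**Proof.** Write $p(u)=2Ku^4G(u)$ with $K=C_*/(2C_0\alpha)$, and take $C_*\ge20C_0$, so that $K\ge10$. Order each residue class of the grid modulo $8$ by decreasing $e_i$. This order is deterministic.

Fix a class, a threshold $u$ and $n\in\{1,2,4,\dots\}$. Let $X$ count the indices with $\xi_i>u$ among the first $n$ of the class, or among all of them if there are fewer. Put $x=np(u)/2$, so that $nG(u)=x/(Ku^4)\le x/10$. Summing Lemma 3 over subsets gives $E2^X\le(1+G(u))^n\le e^{nG(u)}$. Since $(X-x)_+\le2^{1-x}(2^X-1)$,
$$E(X-x)_+\le2^{1-x}nG(u)e^{nG(u)}\le\frac{2xe^{-x/2}}{Ku^4}.$$

Let $\Delta$ be the sum of $(X-x)_+$ over the eight classes, all dyadic $n$ and all $u\in\mathbb T$. The sum of $xe^{-x/2}$ along any doubling sequence is bounded by an absolute constant, and $\sum_{u\in\mathbb T}u^{-4}<\infty$. Thus $E\Delta\le C/K\le\alpha/12$ for a large absolute $C_*$.

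A set $D=\{i:e_i>t\}$ meets each class in an initial segment. Rounding the length of a nonempty segment up to a power of two at most doubles it. Summing over the classes gives the claim. ∎

### A.3 Proof of Theorem 1

Let $\mathcal L$ denote either $\mathcal A$ or $\mathcal B$. Call $i\in\mathcal L(s,u)$ *good* if $I_i$ contains a change point $v_j$ and $\xi_i\le u$. By (8), a good member has $\mu_i\in\mathcal C_i(u)$. So $|\hat v_i(u)-v_j|<b$, and $v_j$ is of Type II if $\mathcal L=\mathcal B$. Candidates are never adjacent, so their intervals $I_i$ are disjoint. Distinct good members therefore correspond to distinct change points.

Let $S_{\mathcal L}(s,u)$ be the number of good members and $V_{\mathcal L}(s,u)$ the number of other members. A hat denotes the value at the selected thresholds, and is zero if Step 4 selects the empty list.

Let $D=\{i:e_i>2s\}$. By (8), a member outside $D$ has $\xi_i>s$. By Lemma 1, a member in $D$ is good unless $\xi_i>u$. Hence
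$$V_{\mathcal L}(s,u)\le N(s)+N_D(u).\tag{9}$$
Also $|D|\le m(s)+N(s)$ by (8). Lemma 4 and the trivial bound $N_D(u)\le|D|$ give
$$N_D(u)\le|D|\min\{1,p(u)\}+\Delta\le m(s)p(u)+N(s)+\Delta.$$
Since $N(s)\le Lp(s)+\Delta$, we obtain
$$V_{\mathcal L}(s,u)\le\frac\alpha4H(s,u)+3\Delta\qquad\text{for all }s,u\in\mathbb T.\tag{10}$$

A nonempty selected list has $|\hat{\mathcal L}|>\hat H$. Therefore
$$E\frac{\hat V_{\mathcal L}}{|\hat{\mathcal L}|\vee1}\le\frac\alpha4+3E\Delta\le\frac\alpha2.$$
For $\mathcal L=\mathcal B$, this bounds $\mathrm{FDR}_{\rm II}$. When types are ignored, at most $\hat V_{\mathcal A}+\hat V_{\mathcal B}$ reports are false, and $R\ge|\hat{\mathcal A}|\vee|\hat{\mathcal B}|$. So $\mathrm{FDR}_0\le\alpha$. ∎

### A.4 Proof of Theorem 2

**Lemma 5.** *Assume (N′). There is $c_1>0$, depending only on $b$, with the following property. Let $1<j<J$, $5s\le c_0\lambda_j$ and $u\le c_1\lambda_j$. With probability at least $1-5G(s)-2G(u)$, the list $\mathcal A(s,u)$ has a good member $i$ with $v_j\in I_i$. If $v_j$ is of Type II and $\rho_i>2u$, this member also belongs to $\mathcal B(s,u)$.*

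**Proof.** Let $i_0$ be an integer nearest to $v_j$. Since $v_j\in(8,L-8)$, the five integers $i_0-2,\dots,i_0+2$ are in the grid. By Lemma 3, with the stated probability we have $\xi_i\le s$ at these five points, and $\xi_i\le u$ at the one or two points with $v_j\in I_i$.

On this event, Lemma 1 and (8) give $Q_{i_0}\ge4s$. They also give $Q_i\le s$ at those of the five points with $v_j\notin I_i$. So the leftmost maximizer $i$ of $Q$ among the points with $v_j\in I_i$ is a candidate, and $Q_i>3s$.

By (8), $\mu_i\in\mathcal C_i(u)$. By (5), every $g\in\mathcal C_i(u)$ has $\|g-\mu_i\|\le2u$. By Lemma 2(i), its knot $v'$ satisfies $|\int_{v_j}^{v'}\delta^2|\le(38u)^2$. On the other hand, positive definiteness gives
$$\int_0^{b/3}(a_j\pm\kappa_jt)^2\,dt\ge c(b)\lambda_j^2$$
for some $c(b)>0$. Choose $c_1$ with $(38c_1)^2<c(b)$. Then all knots lie within $b/3$ of $v_j$, so $i$ is a good member of $\mathcal A(s,u)$. If $\rho_i>2u$, no $g\in\mathcal C_i(u)$ lies in $\mathcal K_i$. ∎

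*Reduction to the two lists.* Put $J_{\mathcal A}=J$ and $J_{\mathcal B}=J_2$, and define
$$\mathcal E_{\mathcal L}=(J_{\mathcal L}-\hat S_{\mathcal L})+\hat V_{\mathcal L},\qquad\mathcal E=\mathcal E_{\mathcal A}+\mathcal E_{\mathcal B}.$$
Both terms in $\mathcal E_{\mathcal L}$ are nonnegative. At least $\hat S_{\mathcal A}-J_2$ good members of $\hat{\mathcal A}$ correspond to kinks. At most $\hat V_{\mathcal B}$ of these lie in $\hat{\mathcal B}$. Hence $S\ge\hat S_{\mathcal B}+\hat S_{\mathcal A}-J_2-\hat V_{\mathcal B}$, which gives $J-S\le\mathcal E$.

Also $R\le J+\hat V_{\mathcal A}+\hat V_{\mathcal B}$, so $R-S\le2\mathcal E$. If $S\ge J/2$, then $(R-S)/R\le4\mathcal E/J$. If $S<J/2$, then $(R-S)/(R\vee 1)\le1\le2\mathcal E/J$. Therefore
$$\mathrm{Risk}\le5E\mathcal E/J.\tag{11}$$

Let $\rho$ be a lower bound for all the distances $\rho_i$ at Type II points, valid throughout $\mathcal M$. By Proposition 1, we may always take $\rho=\tau/21$. Suppose that deterministic thresholds satisfy
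$$5s\le c_0\lambda,\qquad u\le c_1\lambda,\qquad2u<\rho.\tag{12}$$
Then Lemma 5 gives, for both lists,
$$J_{\mathcal L}-ES_{\mathcal L}(s,u)\le2+5JG(s)+2JG(u).\tag{13}$$

*Part (i).* The fixed thresholds eventually satisfy (12). By (9) and Lemma 3, $EV_{\mathcal L}\le2LG(u)=o(J)$. With (13), this gives $E\mathcal E=o(J)$ uniformly over $\mathcal M$. Now apply (11).

*Part (ii).* Step 4 gives $\hat S_{\mathcal L}+\hat V_{\mathcal L}-\hat H\ge S_{\mathcal L}(s,u)-H(s,u)$ for every $(s,u)$. This remains true when the empty list is selected. By (10), $2\hat V_{\mathcal L}\le\hat H+6\Delta$. Combining the two inequalities,
$$\hat S_{\mathcal L}-\hat V_{\mathcal L}\ge S_{\mathcal L}(s,u)-H(s,u)-6\Delta\qquad\text{for all }s,u\in\mathbb T.\tag{14}$$

At most $2J$ grid points have $e_i\ne0$, so $Em(s)\le2J+LG(s)$. Since $p$ is bounded and $G\le p$,
$$EH(s,u)\le C\,[Lp(s)+Jp(u)].\tag{15}$$
The risk never exceeds $2$, so we may assume $J\ge2$. Then $L\ge J$. By (11) and (13)–(15), any thresholds satisfying (12) give
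$$\mathrm{Risk}\le C\Big[\frac LJp(s)+p(u)+\frac1J\Big].\tag{16}$$

Take $\rho=\tau/21$ and the largest $s,u\in\mathbb T$ allowed by (12). If none exist, then $\lambda\wedge\tau\le C$ and the claimed bound is trivial. Otherwise,
$$s^2\ge c_0^2\lambda^2/25-1,\qquad u^2\ge\min\{c_1^2\lambda^2,\rho^2/4\}-1.$$
We have $p(t)\le Ce^{-t^2/4}$. With $C_1=200/c_0^2$, condition (6) thus gives
$$(L/J)\,p(s)\le Ce^{-c_0^2\lambda^2/200}.\tag{17}$$
Substituting in (16) proves (ii).

*Part (iii).* If $\tau_j\ge21\tau$, then $\rho_i\ge\tau$. If $\tau_j<21\tau$, the identity
$$\frac{h_j}{1+h_j}=\frac{|a_j|}{\lambda_j}=\Big(\frac{3\tau_j^2}{\lambda_j^2}\Big)^{1/3}\tag{18}$$
shows that $h_j\to0$ uniformly. Proposition 1 then gives $\rho_i\ge(1-o(1))\tau$. So we may take $\rho=(1-o(1))\tau$. The largest $u$ allowed by (12) is now $(1+o(1))\tau/2$, and $p(u)=e^{-(1+o(1))\tau^2/8}$. The term (17) is of smaller order, and (16) gives the result. ∎

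### A.5 Proof of Theorem 3

Since $R\vee1\le J+(R-S)$, every procedure satisfies
$$\frac{R-S}{R\vee1}+\frac{J-S}J\ge\frac{\min\{(R-S)+(J-S),\,J\}}{2J}.\tag{19}$$
In each part we bound the average risk under a prior on finitely many signals.

*Part (i).* Let $(\epsilon_1,\dots,\epsilon_4)=(1,-1,-1,1)$ and
$$g(t)=\sum_{k=1}^4\epsilon_k\big(a+\kappa(t-8k)\big)\mathbf 1\{t>8k\}.$$
Because $\sum\epsilon_k=\sum k\epsilon_k=0$, this function is supported in $[8,32]$. Its norm $r$ is at most $C\lambda$.

Let $B=\lfloor J/32\rfloor\ge J/64$ and $n=1+\lfloor L/(9J)\rfloor\ge2$. Divide the slots $l=0,\dots,Bn-1$ into $B$ blocks of $n$ slots. In each block, independently, choose one slot $l$ uniformly and add $g(\cdot-32l)$ to the signal. Place $J-4B$ further change points with parameters $(a,\kappa)$ at $32Bn+8,32Bn+16,\dots$. They fit in $(0,L)$, since $8(J+1)+32B(n-1)\le L$.

Mark slot $l$ if some report lies in $(32l+8-b,32l+8+b)$. All possible change points are multiples of $8$, and $b\le4$. So each marked empty slot gives its own false report, and each unmarked occupied slot gives a missed change point. Let $X$ be the number of blocks in which the marked set is not exactly the occupied slot. Then $X\le\min\{(R-S)+(J-S),J\}$.

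The translates of $g$ are orthogonal. The smallest possible probability of misidentifying the occupied slot of a block is therefore
$$\pi=P\Big(r+Z_1<\max_{2\le l\le n}Z_l\Big),$$
where the $Z_l$ are independent standard normal variables. By (19), the average risk is at least $B\pi/(2J)\ge\pi/128$. Moreover, $\pi\ge\bar\Phi(r/\sqrt2)\ge ce^{-C\lambda^2}$.

Finally, $L/J\le9n\le n^5$. For a small absolute $c$, the inequality $\lambda^2\le c\log(L/J)$ thus implies $r^2\le\log n$. The probability $P(\sqrt{\log n}+Z_1<\max_{2\le l\le n}Z_l)$ is positive for each $n\ge2$ and tends to one. So $\pi$ is bounded below by an absolute positive constant in this case.

*Part (ii).* Define
$$\mu^\circ(t)=\sum_{j=1}^J\kappa\,(t-9j+a/\kappa)_+,\qquad g_j(t)=-\big(a+\kappa(t-9j)\big)\mathbf 1\{9j-a/\kappa<t\le9j\}.\tag{20}$$
Adding $g_j$ to $\mu^\circ$ replaces the kink at $9j-a/\kappa$ by a jump $(a,\kappa)$ at $9j$. All spacings remain at least $8$. The $g_j$ are orthogonal, with squared norm $r^2=a^3/(3\kappa)$.

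Add each $g_j$ independently with probability $1/2$. Mark site $j$ if a Type II report lies in $(9j-b,9j+b)$. As before, the number of sites whose mark disagrees with the truth is at most $\min\{(R-S)+(J-S),J\}$. Any rule errs at a given site with probability at least $\bar\Phi(r/2)$. Now (19) proves (ii).

For the bounds on $\mathcal R^*$, use (i) with $(a,\kappa)=(0,\lambda)$. In (ii), let $a$ be the positive solution of $a^3=3\tau^2(a+\kappa)$, and let $\kappa\to\infty$. Then $a/\kappa\to0$, the signals eventually lie in $\mathcal M$, and $r\to\tau$. ∎

### A.6 Proof of Theorem 4

*Part (i).* The FDR bound is Theorem 1. Fix $\varepsilon>0$. Choose $u\in\mathbb T$ with $u=\sqrt{2\log(J/J_2)}+\varepsilon+o(1)$, and let $s\in\mathbb T$ be the largest threshold with $5s\le c_0\lambda$.

Then $Jp(u)=o(J_2)$. Since $\lambda^2/\log(J/J_2)\to\infty$, (17) also gives $Lp(s)=o(J_2)$. By (14) and (15),
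$$\mathrm{Power}_{\rm II}\ge ES_{\mathcal B}(s,u)/J_2-o(1).$$
Here and below, all estimates are uniform over $\mathcal M_2$ and $j$.

Fix a jump $v_j$ with $1<j<J$. By Lemma 5, with probability $1-o(1)$ it has a good member $i\in\mathcal A(s,u)$. If $\tau_j>43\tau$, then $\rho_i\ge43\tau/21>2u$ eventually, so $i\in\mathcal B(s,u)$.

Suppose instead that $\tau_j\le43\tau$, and write $h=h_j$ and $T=T_j$. By (18), $h=O((\tau/\lambda)^{2/3})=o(1/\tau)$. Also $\tau\le T=O(\tau)$. For each of the at most two $i$ with $v_j\in I_i$, let $\mu_i^*$ be the kink constructed in the proof of Proposition 1. The variable $Z=\langle z,\mu_i-\mu_i^*\rangle/T$ is standard normal and is the same for both $i$.

For $g\in\mathcal K_i$, put $w=g-\mu_i^*$. Then
$$\begin{aligned}\Psi_i(g)^2&\ge\Lambda(\mu_i)-\Lambda(g)\\&=T^2+2TZ+\Big[\tfrac12\|w\|^2-2\langle\mu_i-\mu_i^*,w\rangle\Big]+\Big[\tfrac12\|w\|^2-2\langle z,w\rangle\Big]\\&\ge T^2+2TZ-3hT^2-2\xi_i(\mu_i^*)^2.\end{aligned}$$
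The last step uses (7) for the first bracket, and the definition of $\xi_i(\mu_i^*)$ with $\theta=\frac12$ for the second. Thus $\mathcal C_i(u)\cap\mathcal K_i=\emptyset$ for both $i$ whenever
$$Z>\frac{u^2-T^2}{2T}+\frac32hT+\frac{\max_i\xi_i(\mu_i^*)^2}T.$$

The first term on the right is at most $(u^2-\tau^2)/(2\tau)$, which tends to $\varepsilon-x$. The second is $o(1)$. The third is $o_P(1)$ by Lemma 3. So $v_j$ has a good member in $\mathcal B(s,u)$ with probability at least $\Phi(x-\varepsilon)-o(1)$. Sum over the jumps, of which at most two were excluded, and let $\varepsilon\downarrow0$.

*Part (ii).* Use (20) with $a^3=3\tau^2(a+\kappa)$. Take $\kappa$ so large that $\kappa\ge a\vee\lambda$ and $r-\tau\to0$. Form $J_2$ disjoint blocks of $n=\lfloor J/J_2\rfloor$ sites. In each block, independently, add $g_j$ at one uniformly chosen site. All the resulting signals lie in $\mathcal M_2$.

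Mark sites as in A.5(ii). Let $R_{\rm II}$ be the number of Type II reports and $S_{\rm II}$ the number of marked chosen sites, which is the number of detected jumps. At most $R_{\rm II}$ sites are marked.

Within a block, the posterior probability that site $j$ was chosen is proportional to $e^{rX_j}$, where $X_j=\langle y-\mu^\circ,g_j\rangle/r$. Fix an integer $M\ge2$. Call a site *leading* if its $X_j$ is among the $M^2$ largest of its block. Every other site has posterior probability at most $M^{-2}$.

On $\{R_{\rm II}\le MJ_2\}$, the posterior mean number of sites that are marked, chosen and not leading is therefore at most $J_2/M$. On $\{R_{\rm II}>MJ_2\}$, the false discovery proportion is at least $1-1/M$, while $S_{\rm II}/J_2\le1$. Hence the prior average of $\mathrm{Power}_{\rm II}-\mathrm{FDR}_{\rm II}$ is at most
$$P(\text{the chosen site of a given block is leading})+2/M.$$

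At the chosen site, $X_j\sim N(r,1)$. The $M^2$-th largest of the other $n-1$ independent standard normal variables is $\sqrt{2\log n}+o_P(1)$. Since $r-\sqrt{2\log n}\to x$, the probability above tends to $\Phi(x)$. Letting $M\to\infty$ proves (ii).

The final assertion follows from (i) and (ii), because $\alpha$ is arbitrary. ∎
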